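# The Sum Capacity of Gaussian Vector Broadcast Channels with Two Channel State Components Known Only at the Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private messages over a real Gaussian vector broadcast channel in which the channel matrix of each receiver switches between two values according to an i.i.d. state known only at the receivers. We determine the sum capacity for every pair of matrices, all state probabilities, every power constraint and any number of receivers. No ordering of the matrices is assumed. The key observation is that a single dirty paper code for the sum rate is lossless in both states. For two receivers, Gaussian codes achieve the entire capacity region to within half a bit per receive antenna, and for fixed matrices the gap vanishes as the power grows. We show that they do not always achieve the region exactly. We then allow any number of states whose Gram matrices lie on a line segment. For this model we find the sum capacity when the state distributions are stochastically ordered. For arbitrary state distributions we find the capacity region to within 3.05 bits per receiver and transmit dimension.

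## I. Introduction

Consider a sender with input $X\in\mathbb R^t$ and two Gaussian channel components

$$\tilde Y_s=G_sX+Z_s,\qquad Z_s\sim\mathcal N(0,I),\quad s=1,2,$$

where $G_1$ and $G_2$ are arbitrary real matrices with $t$ columns. Receiver $j\in[1:m]$ observes

$$Y_j=\begin{cases}\tilde Y_1&\text{if }S_j=1,\\ \tilde Y_2&\text{if }S_j=2,\end{cases}\qquad \mathsf P\{S_j=1\}=p_j=1-\bar p_j. \tag{1}$$

The state $S=(S_1,\dots,S_m)$ is i.i.d. over time. The receivers know it and the sender does not. We label the receivers so that $p_1\ge\dots\ge p_m$. Each receiver wants a private message, and the input has average power at most $P>0$. Codes and the capacity region are defined as in [2]. For nonnegative weights $\mathbf w$, let $C(\mathbf w)$ be the maximum of $\sum_jw_jR_j$ over the capacity region.

Without fading, dirty paper coding [3], [4] meets Sato's bound [5] on the sum rate [6]–[9] and achieves the whole capacity region [10]. The dirty paper code depends on the channel matrix, however, so it generally loses rate when the sender does not know the state. Work on fading channels has therefore mostly produced bounds. Tse and Yates [11] found the capacity region of the two-receiver scalar channel to within a constant gap; see [12], [13] for more receivers and a smaller constant. Isotropic fading with single-antenna receivers reduces to the scalar case [14]. For other vector channels, achievable rates and outer bounds appear in [15], [16]. General results on broadcast channels do not settle the problem. Marton's inner bound is not always tight [17], and the characterization in [18] involves auxiliary alphabets of unbounded size.

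Model (1) is due to Kim and El Gamal [1], who studied it for two receivers and general components. They found the capacity region when the components are deterministic or ordered, which includes degraded Gaussian components. Their motivating wireless example has two *unordered* Gaussian components [1, Remark 1], and for it they obtained only the degrees of freedom.

In this paper we treat arbitrary Gaussian components. In Section II we determine the sum capacity of (1). The input can be split into two parts that are conditionally independent given either component. Binning these parts costs nothing in either state, and the resulting rate meets a Sato bound. In Section III we bound the rest of the two-receiver region. The gap is at most half a bit for single-antenna receivers, and it is $O(P^{-1/2})$ for any fixed matrices. We do not determine the full region exactly, and we show that Marton coding with Gaussian auxiliaries cannot do so in general. In Section IV we allow a line segment of components. This extends the sum capacity result to stochastically ordered state distributions. It also gives a vector counterpart of the Tse–Yates theorem for any number of receivers.

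## II. Sum capacity

Logarithms are to base 2, and $|A|$ is the determinant of $A$. Let $Q_s=G_s^TG_s$. Projecting the input onto the range of $Q_1+Q_2$ changes no output and does not increase the power. We therefore assume throughout that $Q_1+Q_2\succ0$. Let $d_1$ and $d_2$ be the numbers of positive and negative eigenvalues of $Q_1-Q_2$.

For $K,Q\succeq0$, define

$$g(K,Q)=\tfrac12\log|I+KQ|,\qquad I_s(K)=g(K,Q_s),\qquad J_j(K)=p_jI_1(K)+\bar p_jI_2(K).$$

Let $\phi_1\ge\dots\ge\phi_t>0$ be the eigenvalues of $(I+KQ_2)^{-1}(I+KQ_1)$, and put

$$\Gamma_1(K)=\frac12\sum_{\phi_i>1}\log\phi_i,\qquad \Gamma_2(K)=\frac12\sum_{\phi_i<1}\log\frac1{\phi_i},\qquad \Gamma_0=I_1-\Gamma_1=I_2-\Gamma_2 .$$

These functions are continuous in $K$.

**Theorem 1.** The sum capacity of channel (1) is

$$C_{\rm sum}=\max_{K\succeq0,\ \operatorname{tr}K\le P}\ \big\{\Gamma_0(K)+p_1\Gamma_1(K)+\bar p_m\Gamma_2(K)\big\}. \tag{2}$$

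We use three standard facts about Gaussian observations.

- **(G1)** Up to equivalence, the observation $GX+Z$ depends only on its Gram matrix $Q=G^TG$. We denote it by $Y_Q$. Gram matrices add when observations with independent noises are combined. Hence $Y_Q$ is a degraded version of $Y_{Q'}$ if $Q\preceq Q'$.
- **(G2)** If $X\sim\mathcal N(0,K)$ with $K\succ0$, then $X$ given $Y_Q$ is Gaussian with precision (inverse covariance) $K^{-1}+Q$.
- **(G3)** Suppose that $\mathsf E[XX^T]\preceq K$, that $Y_Q$ and $Y_D$ have independent noises, and that $V\to X\to(Y_Q,Y_D)$. Then
$$I(X;Y_D|Y_Q,V)\le g(K,Q+D)-g(K,Q).$$
This follows by dropping $V$ from $h(Y_D|Y_Q,V)$ and applying the maximum entropy bound to the linear estimation error.

The next lemma supplies the coordinates used throughout the paper.

**Lemma 1.** Let $K\succ0$, $D_1=\operatorname{diag}((\phi_i-1)^+)$ and $D_2=\operatorname{diag}((\phi_i^{-1}-1)^+)$. There is an invertible matrix $T$ such that, with $\Lambda=T^TK^{-1}T$,

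$$\Lambda+T^TQ_sT=I+D_s,\qquad \Gamma_s=\tfrac12\log|I+D_s|\quad(s=1,2),\qquad \Gamma_0=-\tfrac12\log|\Lambda| . \tag{3}$$

The matrix $D_s$ has rank $d_s$. If $X\sim\mathcal N(0,K)$ and $T^{-1}X=(U,V)$, where $U$ consists of the first $d_1$ coordinates, then

$$I(U;V|\tilde Y_1)=I(U;V|\tilde Y_2)=0. \tag{4}$$

*Proof.* The matrices $K^{-1}+Q_1$ and $K^{-1}+Q_2$ are positive definite, so one congruence takes them to $\operatorname{diag}(\phi_i)$ and $I$. Dividing the $i$th column of the congruence matrix by $\sqrt{\min\{\phi_i,1\}}$ gives the first identity. The other two follow by taking determinants. Since $T^T(Q_1-Q_2)T=D_1-D_2$, Sylvester's law of inertia gives the ranks. By (G2), the precision of $(U,V)$ given $\tilde Y_s$ is the diagonal matrix $I+D_s$, which proves (4). ∎

We call $T^{-1}X$ the *normalized input*. Either $U$ or $V$ may be empty, and empty determinants equal 1.

We also recall Marton's inner bound [2], [4]. For two receivers, a nonnegative rate pair is achievable if

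$$\begin{aligned}R_1&\le I(W,U;Y_1|S),\qquad R_2\le I(W,V;Y_2|S),\\ R_1+R_2&\le\min_jI(W;Y_j|S)+I(U;Y_1|W,S)+I(V;Y_2|W,S)-I(U;V|W)\end{aligned} \tag{5}$$

for some $(W,U,V,X)$ that is independent of the state and noise and meets the power constraint.

*Proof of Theorem 1.* For achievability, fix $K\succ0$ and serve only receivers 1 and $m$. Use (5) with $W$ constant and $(U,V)$ from Lemma 1, and take

$$R_1=I(U;Y_1|S)-I(U;V),\qquad R_m=I(V;Y_m|S).$$

By (4), $R_1=I(U;Y_1|V,S)\ge0$. Omitting the terms $\frac12\log2\pi e$ per coordinate, which cancel, (3) gives

$$h(U,V)=\Gamma_0,\qquad h(U|Y_1,S)=-p_1\Gamma_1,\qquad h(V|Y_m,S)=-\bar p_m\Gamma_2 .$$

Hence $R_1+R_m=\Gamma_0+p_1\Gamma_1+\bar p_m\Gamma_2$. Singular $K$ follow by continuity.

For the converse, fix a code of length $n$. Let $\bar K=\frac1n\sum_i\mathsf E[X_iX_i^T]$, apply Lemma 1 to $K=\bar K+\epsilon I$, and define $Q_*$ by

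$$\Lambda+T^TQ_*T=I+D_1+D_2 .$$

Then $Q_*\succeq Q_1$, $Q_*\succeq Q_2$ and $g(K,Q_*)=\Gamma_0+\Gamma_1+\Gamma_2$.

The error probability of each decoder depends only on its own channel. We may therefore generate all states from one uniform variable $\xi$ on $[0,1]$, with $S_j=1$ exactly when $\xi\le p_j$. Introduce an auxiliary receiver that knows $\xi$ and has Gram matrix

$$Q_1\ \text{ if }\xi\le p_m,\qquad Q_*\ \text{ if }p_m<\xi\le p_1,\qquad Q_2\ \text{ if }\xi>p_1 .$$

By (G1) it can simulate each receiver, so it can decode all the messages. Fano's inequality, (G3) and the concavity of $g$ in its first argument give

$$\begin{aligned}\sum_jR_j-\epsilon_n&\le p_m(\Gamma_0+\Gamma_1)+(p_1-p_m)(\Gamma_0+\Gamma_1+\Gamma_2)+\bar p_1(\Gamma_0+\Gamma_2)\\&=\Gamma_0(K)+p_1\Gamma_1(K)+\bar p_m\Gamma_2(K).\end{aligned}$$

The Fano term $\epsilon_n$ does not depend on $Q_*$. Let $\epsilon\to0$ and then $n\to\infty$. ∎

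**Remark 1.** The maximization in (2) is a convex program. For $K\succ0$ and any $Q\succeq Q_1,Q_2$,

$$g(K,Q)\ge h(U,V)-h(U|\tilde Y_1)-h(V|\tilde Y_2)=\Gamma_0+\Gamma_1+\Gamma_2,$$

with equality for $Q_*$. The objective therefore equals the concave function

$$p_mI_1(K)+\bar p_1I_2(K)+(p_1-p_m)\min_{Q\succeq Q_1,Q_2}g(K,Q).$$

**Remark 2.** The diagonalization in Lemma 1 and the enhanced matrix $Q_*$ are familiar from secrecy problems without fading. There $\Gamma_1(K)$ and $\Gamma_2(K)$ are the two wiretap capacities under a covariance constraint [19], and one dirty paper code attains both [20]. The point here is that (4) makes the cost of binning independent of which state occurs. The same property holds for the choice $(U,V)=(\tilde Y_1,\tilde Y_2)$ that Kim and El Gamal use for deterministic components.

**Example 1 (two beams).** Let $m=2$, $G_1=[\cos\theta\ \ \sin\theta]$ and $G_2=[\cos\theta\ \ {-\sin\theta}]$ with $0<\theta<\pi/2$, and let $p_1=\bar p_2=p\ge1/2$. This is a real symmetric version of the wireless channel in [1, Remark 1]. The objective in (2) is concave and invariant under $X_2\mapsto-X_2$, so a diagonal $K$ is optimal. Put

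$$x=K_{11}\cos^2\theta,\qquad y=K_{22}\sin^2\theta,\qquad \rho=\sqrt{\frac{xy}{(1+x)(1+y)}} .$$

Then $\phi_1=1/\phi_2=(1+\rho)/(1-\rho)$, and

$$C_{\rm sum}=\max_{\substack{x,y\ge0\\ x/\cos^2\theta+y/\sin^2\theta\le P}}\Big\{\frac12\log(1+x+y)+\Big(p-\frac12\Big)\log\frac{1+\rho}{1-\rho}\Big\}.$$

Dividing by $\frac12\log P$ and letting $P\to\infty$ recovers the $p_1+\bar p_2$ degrees of freedom found in [1].

## III. Capacity region for two receivers

Let $m=2$. For $w\in[0,1]$, define

$$\bar C(w,1)=\max_{0\preceq K_1\preceq K,\ \operatorname{tr}K\le P}\big\{wJ_1(K_1)+J_2(K)-J_2(K_1)\big\}, \tag{6}$$

and define $\bar C(1,w)$ by interchanging $J_1$ and $J_2$. These are the weighted rates that dirty paper coding would achieve if it were always lossless. Let $C_{\rm G}(\mathbf w)$ be the largest weighted rate in (5) over jointly Gaussian $(W,U,V,X)$. We allow time sharing, meaning that the power and all information terms may be averaged over several such distributions.

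**Theorem 2.** Let $\sigma$ be the smallest eigenvalue of $Q_1+Q_2$. For every weight pair $\mathbf w$ with $\max\{w_1,w_2\}=1$,

$$\bar C(\mathbf w)-\Delta\le C_{\rm G}(\mathbf w)\le C(\mathbf w)\le\bar C(\mathbf w),$$

where

$$\Delta=\min\Big\{\frac{\max\{d_1,d_2\}}2,\ \ 2t\log\Big(1+\sqrt{\frac{2t}{\sigma P}}\Big)\Big\}.$$

By the minimax theorem, for every achievable pair $(R_1,R_2)$, Gaussian codes therefore achieve a pair $(R_1',R_2')$ with $\sum_j(R_j-R_j')^+\le\Delta$. Since $d_s\le\operatorname{rank}G_s$, this total loss is at most half a bit for single-antenna receivers.

*Proof.* Interchanging both the receivers and the components preserves the assumption $p_1\ge p_2$. It therefore suffices to treat $\mathbf w=(w,1)$. Put $c=wp_1-p_2$. The objective in (6) is $J_2(K)+B(K_1)$, where

$$B(K_1)=c\big(I_1(K_1)-I_2(K_1)\big)-(1-w)I_2(K_1).$$

Note that $c+1-w=\bar p_2-w\bar p_1\in[0,1]$.

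We begin with achievability. If $c\le0$, then $B\le0$, and serving receiver 2 alone achieves $\bar C(w,1)$. Suppose that $c>0$. Fix $K\succ0$ and take $(U,V)$ from Lemma 1. Partition the matrices accordingly:

$$D_1=D\oplus0,\qquad D_2=0\oplus D',\qquad \Lambda=\begin{bmatrix}\Lambda_u&\Lambda_{uv}\\ \Lambda_{vu}&\Lambda_v\end{bmatrix}.$$

For $\Theta\succeq0$, let $W=\Theta^{1/2}U+Z_W$, where $Z_W$ is independent standard Gaussian noise. This choice has two properties.

First, the precision of $(U,V)$ given $(W,\tilde Y_s)$ is $I+D_s+(\Theta\oplus0)$, which is block diagonal. Hence $I(U;V|W,\tilde Y_s)=0$ for both $s$.

Second, $\operatorname{Cov}(U|\tilde Y_1)=(I+D)^{-1}\preceq I=\operatorname{Cov}(U|\tilde Y_2)$. Hence $I(W;\tilde Y_1)\ge I(W;\tilde Y_2)$, and the minimum in (5) is attained at $j=2$.

It follows that

$$R_1=I(X;Y_1|W,V,S),\qquad R_2=J_2(K)-I(X;Y_2|W,V,S)$$

satisfy (5). Given $(W,V)$, the precision of $U$ is $\Lambda_u+\Theta$. It becomes $I+D+\Theta$ when $\tilde Y_1$ is also given, and $I+\Theta$ when $\tilde Y_2$ is also given. Thus $wR_1+R_2=J_2(K)+f(\Theta)$, where

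$$f(\Theta)=\frac c2\log\frac{|I+D+\Theta|}{|I+\Theta|}-\frac{1-w}2\log\frac{|I+\Theta|}{|\Lambda_u+\Theta|}.$$

The following comparison is proved in Appendix A.

**Lemma 2.** Let $c>0$, $K\succ0$ and $0\preceq K_1\preceq K$.

(a) $B(K_1)\le f(I)+d_1/2$.

(b) If $K^{-1}\preceq\frac\kappa2(Q_1+Q_2)$, then $B(K_1)\le\sup_{\Theta\succeq0}f(\Theta)+\frac t2\log(1+\kappa)$.

Let $(K,K_1)$ attain (6). For $0<\epsilon<1$, replace it by

$$K'=(1-\epsilon)K+\frac{\epsilon P}tI,\qquad K_1'=(1-\epsilon)K_1 .$$

Scaling a covariance by $1-\epsilon$ lowers $I_s$ by an amount between $0$ and $\frac t2\log\frac1{1-\epsilon}$. The objective therefore falls by at most $t\log\frac1{1-\epsilon}$. Part (a) with $\epsilon\to0$ gives the first bound on the gap.

For the second bound, let $\eta=\sigma P/t$. Part (b) applies to $K'$ with $\kappa=2/(\epsilon\eta)$. For $\epsilon=1/(1+\sqrt\eta)$, the total loss is at most

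$$t\log\Big(1+\frac1{\sqrt\eta}\Big)+\frac t2\log\Big(1+\frac2{\sqrt\eta}+\frac2\eta\Big)\le2t\log\Big(1+\sqrt{\frac2\eta}\Big).$$

We now prove the converse. By the Körner–Marton outer bound [4], which is part of the UV bound [23], achievable rates satisfy

$$R_2\le I(V;Y_2|S),\qquad R_1+R_2\le I(V;Y_2|S)+I(X;Y_1|V,S)$$

up to closure, for some $(V,X)$ such that $K=\mathsf E[XX^T]$ has trace at most $P$. Combining these inequalities with weights $1-w$ and $w$, and using (G3), gives

$$wR_1+R_2\le J_2(K)+cI(X;\tilde Y_1|V)-(c+1-w)I(X;\tilde Y_2|V).$$

If $c\le0$, this is at most $J_2(K)$. If $c>0$, we use the Gaussian extremal inequality [21], [22]. It states that for $\mu\ge1$, $\mathsf E[XX^T]\preceq K$ and $V\to X\to(\tilde Y_1,\tilde Y_2)$,

$$I(X;\tilde Y_1|V)-\mu I(X;\tilde Y_2|V)\le\max_{0\preceq K_1\preceq K}\{I_1(K_1)-\mu I_2(K_1)\}.$$

It is usually stated for $\mu>1$ and invertible channel matrices. The remaining cases follow by continuity, since replacing $Q_s$ by $Q_s+\epsilon I$ changes each information term by at most $g(K,\epsilon I)$. Taking $\mu=(c+1-w)/c$ gives $wR_1+R_2\le\bar C(w,1)$. ∎

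The gap in Theorem 2 cannot always be closed by a better choice of Gaussian auxiliaries.

**Proposition 1.** There is a channel (1) with two transmit antennas and two single-antenna receivers for which $C_{\rm G}(1,2)<C(1,2)$.

The proof, in Appendix B, uses a scalar lattice precoder. The gain it certifies is very small, and we make no attempt to optimize it.

## IV. More than two channel state components

Now let receiver $j$ have an i.i.d. state $\tau_j\in[0,1]$ with an arbitrary distribution, again unknown to the sender. In state $\tau$ it observes $Y_{Q(\tau)}$, where

$$Q(\tau)=\tau Q_1+(1-\tau)Q_2 . \tag{7}$$

Channel (1) is the case $\tau_j\sim\operatorname{Bern}(p_j)$. The case $t=1$, $Q_2=0$ is the scalar fading broadcast channel with bounded gains.

For a given $K$, define

$$\gamma_1(a)=\frac12\sum_{\phi_i>1}\log\big(1+a(\phi_i-1)\big),\qquad \gamma_2(a)=\frac12\sum_{\phi_i<1}\log\big(1+a(\phi_i^{-1}-1)\big).$$

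For $K\succ0$, (3) gives

$$\Lambda+T^TQ(\tau)T=\Pi(\tau):=I+\tau D_1+(1-\tau)D_2, \tag{8}$$

and therefore $g(K,Q(\tau))=\Gamma_0+\gamma_1(\tau)+\gamma_2(1-\tau)$.

### A. Ordered state distributions

**Theorem 3.** Suppose that $\mathsf P\{\tau_m>a\}\le\mathsf P\{\tau_j>a\}\le\mathsf P\{\tau_1>a\}$ for all $j$ and $a$. Then the sum capacity of channel (7) is

$$\max_{K\succeq0,\ \operatorname{tr}K\le P}\big\{\Gamma_0+\mathsf E\,\gamma_1(\tau_1)+\mathsf E\,\gamma_2(1-\tau_m)\big\}.$$

The hypothesis orders only the state distributions. The matrix $Q_1-Q_2$ may still be indefinite.

*Proof.* The matrix $\Pi(\tau)$ is diagonal, so $U$ and $V$ are conditionally independent given the output in every state. The code used for Theorem 1 thus achieves

$$h(U,V)-h(U|Y_1,\tau_1)-h(V|Y_m,\tau_m)=\Gamma_0+\mathsf E\,\gamma_1(\tau_1)+\mathsf E\,\gamma_2(1-\tau_m).$$

For the converse, take $K=\bar K+\epsilon I$ as before. Generate the states as quantiles of one uniform variable, so that $\tau_m\le\tau_j\le\tau_1$. Give the auxiliary receiver an observation of the normalized input with Gram matrix

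$$I+\tau_1D_1+(1-\tau_m)D_2-\Lambda .$$

By (8), this dominates the Gram matrix of every receiver. The corresponding value of $g$ is $\Gamma_0+\gamma_1(\tau_1)+\gamma_2(1-\tau_m)$. The proof concludes as for Theorem 1. ∎

### B. Arbitrary state distributions

Let $w_{\max}=\max_jw_j$, and define

$$F_K(\mathbf w)=w_{\max}\Gamma_0+\int_0^1\max_jw_j\mathsf P\{\tau_j>a\}\,d\gamma_1(a)+\int_0^1\max_jw_j\mathsf P\{1-\tau_j>a\}\,d\gamma_2(a).$$

This is continuous in $K$. Let $F(\mathbf w)$ be its maximum over $K\succeq0$ with $\operatorname{tr}K\le P$.

**Theorem 4.** For channel (7) with any number of receivers, any state distributions and any $\mathbf w\ge0$,

$$F(\mathbf w)-0.3\,t\,w_{\max}-2.25\,t\sum_jw_j\ \le\ C(\mathbf w)\ \le\ F(\mathbf w)+\frac t2w_{\max}. \tag{9}$$

For the two-component channel (1), Gaussian codes achieve at least $F(\mathbf w)-t\,w_{\max}$.

Thus the capacity region of (7) is determined to within $3.05\,t$ bits per receiver. For two components it is determined to within $1.5\,t$ bits *in total*, however many receivers there are.

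*Proof.* By continuity, it suffices to prove the lower bounds with $F_K$ in place of $F$, for $K\succ0$. We work with the normalized input, whose covariance is $\Lambda^{-1}$. Write $\tilde Q(\tau)=\Pi(\tau)-\Lambda$ for its Gram matrix in state $\tau$.

For (9), we assign binary digits to receivers as in [11], underneath a common Gaussian layer. Since $\Lambda\preceq I+D_s$ for both $s$, and $D_1D_2=0$,

$$\Lambda^{-1}\succeq\tfrac12(I+D_1)^{-1}+\tfrac12(I+D_2)^{-1}\succeq\tfrac12I .$$

Let the normalized input be $W+X'$, where $W\sim\mathcal N(0,\Lambda^{-1}-\frac12I)$. The vector $X'$ is independent of $W$ and has i.i.d. coordinates, uniform on a centered interval of length $\sqrt6$. Its covariance is $\frac12I$.

The position of $X_i'$ in this interval has i.i.d. uniform binary digits, indexed by $r=1,2,\dots$ from the most significant. Put $\ell_i(\tau)=\frac12\log\Pi_{ii}(\tau)\ge0$. Assign digit $(i,r)$ to a receiver that maximizes $w_j\mathsf P\{\ell_i(\tau_j)>r-1\}$. This maximum is positive for only finitely many digits, and the other digits carry no message.

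Use independent codebooks for $W$ and for the group of digits of each receiver. Every receiver first decodes the $W$ codeword and then its own, treating the rest as noise. Since Gaussian noise is the worst additive noise for a Gaussian input, in every state $\tau$ we have

$$I(W;Y_{Q(\tau)})\ge g(K,Q(\tau))-\tfrac12\log\big|I+\tfrac12\tilde Q(\tau)\big|\ge\Gamma_0-\tfrac t2\log\tfrac32\ge\Gamma_0-0.3\,t .$$

The second inequality uses $I+\frac12\tilde Q(\tau)\preceq\frac32\Pi(\tau)$. Give the message carried by $W$ to a receiver of largest weight.

Given $W$ and $\tau$, the linear estimate of $X'$ has error covariance $(2I+\tilde Q(\tau))^{-1}\preceq\Pi(\tau)^{-1}$. The first $\lceil\ell_i(\tau)\rceil$ digits of $X_i'$ specify a cell of length at least $(\sqrt6/2)2^{-\ell_i(\tau)}$. In units of the cell length, the root mean square distance from the estimate to the cell center is therefore at most $2/\sqrt6+1/\sqrt{12}$. Add an independent uniform variable of unit width to the cell index and apply the maximum entropy bound. The conditional entropy of these digits is then at most

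$$\tfrac12\log\Big(2\pi e\Big[\big(\tfrac2{\sqrt6}+\tfrac1{\sqrt{12}}\big)^2+\tfrac1{12}\Big]\Big)<2.25 .$$

Receiver $j$ thus obtains from its digits a rate of at least

$$\sum_{(i,r)\text{ assigned to }j}\mathsf P\{\ell_i(\tau_j)>r-1\}-2.25\,t .$$

Finally, by monotonicity,

$$\sum_i\sum_{r\ge1}\max_jw_j\mathsf P\{\ell_i(\tau_j)>r-1\}\ge\sum_i\int_0^\infty\max_jw_j\mathsf P\{\ell_i(\tau_j)>\ell\}\,d\ell .$$

A change of variable in each coordinate turns the right side into the two integrals in $F_K$. This proves the lower bound in (9).

For two components, take $(U,V)$ from Lemma 1 and let $W=(U,V)+Z_W$, with independent standard Gaussian noise $Z_W$. Then

$$I(W;\tilde Y_s)=\frac12\log\frac{|I+D_s|}{|\Lambda|}-\frac12\log\frac{|2I+D_s|}{|\Lambda+I|}\ge\Gamma_0-\frac t2,\qquad s=1,2 .$$

Every receiver can therefore decode the cloud center of Marton's code at rate $(\Gamma_0-t/2)^+$. Give this message to a receiver of largest weight.

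Given $(W,\tilde Y_s)$, the precision of $(U,V)$ is $2I+D_s$, so binning is again lossless. Hence $U$ can carry rate $I(U;Y_a|V,W,S)$ to any receiver $a$, while $V$ carries rate $I(V;Y_b|W,S)$ to any receiver $b$. These rates are at least

$$\frac{p_a}2\log\big|I+\tfrac12D_1\big|\ge p_a\Big(\Gamma_1-\frac{d_1}2\Big)\qquad\text{and}\qquad\frac{\bar p_b}2\log\big|I+\tfrac12D_2\big|\ge\bar p_b\Big(\Gamma_2-\frac{d_2}2\Big).$$

Choose $a$ to maximize $w_ap_a$ and $b$ to maximize $w_b\bar p_b$. A receiver chosen for several roles runs several decoders. Since $d_1+d_2\le t$, the weighted rate is at least $F_K(\mathbf w)-t\,w_{\max}$.

The upper bound in (9) is proved in Appendix C. ∎

### C. Three channel components

With three components, Gaussian codes can miss the sum capacity by an unbounded amount. The example is an intermittent channel of the kind studied in [11].

**Proposition 2.** In (7), let $m=2$, $t=1$, $Q_1=1$ and $Q_2=0$. For $P>1$, let $\tau_1\sim\operatorname{Bern}(1/2)$ and $\tau_2=P^{-1/2}$. Then, as $P\to\infty$,

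$$C(1,1)=\tfrac38\log P+O(1),\qquad C_{\rm G}(1,1)\le\tfrac14\log P+O(1).$$

*Proof.* The first statement follows from Theorem 4, with $\Gamma_0=0$ and $\gamma_1(a)=\frac12\log(1+aP)$.

For the second, let $(W,U,V,X)$ be jointly Gaussian with $I(U;V|W)<\infty$, and include the states in the outputs. Put

$$v=\operatorname{Var}(X|W),\qquad \nu=\max\{\operatorname{Var}(X|W,U),\operatorname{Var}(X|W,V)\}.$$

If $v>0$, then $\nu>0$. With $Y'=X+\sqrt\nu Z'$ and independent standard Gaussian $Z'$,

$$I(U;V|W)\ge I(U;Y'|W)-I(X;Y'|W,V)\ge\tfrac12\log\frac v\nu-1=\min\{I(U;X|W),I(V;X|W)\}-1 .$$

The inequality between the outer expressions is trivial if $v=0$. Hence

$$I(W;Y_1)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W)\le I(W;Y_1)+\max_jI(X;Y_j|W)+1 .$$

Since $(1+v/\sqrt P)^2\le(1+v)(1+v/P)$, we have $I(X;Y_2|W)-I(X;Y_1|W)\le\frac14\log(1+v/P)$. The right side above is therefore at most

$$\tfrac14\log(1+\mathsf EX^2)+\tfrac14\log(1+\mathsf EX^2/P)+1 .$$

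By Jensen's inequality, its average under time sharing is at most $\frac14\log(1+P)+\frac54$. ∎

## V. Conclusion

Two Gaussian components can always be diagonalized together once the input precision is added to both. This yields a dirty paper code that is lossless in both states, and with it the sum capacity for any number of receivers. The same coordinates give the two-receiver region up to a gap that vanishes at high power for fixed matrices. They also give a constant-gap result for arbitrary fading along a line segment of Gram matrices. The exact region away from the sum rate remains open, and Proposition 1 shows that it is not always the Gaussian Marton region.

## Appendix A: Proof of Lemma 2

By continuity we may assume that $K_1\succ0$. Then $T^TK_1^{-1}T=\Lambda+L$ for some $L\succeq0$. Put $M=I+D_2+L$ and $\tilde Q_2=I+D_2-\Lambda$, so that

$$I_1(K_1)-I_2(K_1)=\frac12\log\frac{|M+D_1-D_2|}{|M|},\qquad I_2(K_1)=\frac12\log\frac{|M|}{|M-\tilde Q_2|}.$$

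Since $M\succeq I$, the Schur complement $M_u-M_{uv}M_v^{-1}M_{vu}$ equals $I+\Theta$ for some $\Theta\succeq0$. For any symmetric matrix $E$ on the first block,

$$\frac{|M+(E\oplus0)|}{|M|}=\frac{|I+\Theta+E|}{|I+\Theta|}. \tag{10}$$

Dropping $-D_2$ and using (10) gives

$$I_1(K_1)-I_2(K_1)\le\frac12\log\frac{|I+D+\Theta|}{|I+\Theta|}\le\Gamma_1 . \tag{11}$$

Hence $B(K_1)\le c\Gamma_1$. On the other hand,

$$f(I)\ge c\Big(\Gamma_1-\frac{d_1}2\Big)-(1-w)\frac{d_1}2\ge c\Gamma_1-\frac{d_1}2 .$$

This proves (a).

For (b), let $H=I+D'-\Lambda_v$ be the second diagonal block of $\tilde Q_2$. The corresponding block of $T^TQ_1T$ is $I-\Lambda_v\preceq H$. The hypothesis therefore gives $0\prec\Lambda_v\preceq\kappa H$. Since $\Lambda\succ0$,

$$\Xi:=\Lambda_{uv}H^{-1}\Lambda_{vu}\preceq\kappa\,\Lambda_{uv}\Lambda_v^{-1}\Lambda_{vu}\preceq\kappa\Lambda_u .$$

The Schur complement of $H$ in $\tilde Q_2$ is $I-\Lambda_u-\Xi$, so $\tilde Q_2\succeq(I-\Lambda_u-\Xi)\oplus0$. By (10),

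$$I_2(K_1)\ge\frac12\log\frac{|I+\Theta|}{|\Lambda_u+\Xi+\Theta|}\ge\frac12\log\frac{|I+\Theta|}{|\Lambda_u+\Theta|}-\frac{d_1}2\log(1+\kappa).$$

Together with the first inequality in (11), this gives $B(K_1)\le f(\Theta)+\frac t2\log(1+\kappa)$. ∎

## Appendix B: Proof of Proposition 1

Rates in this appendix are in nats. Let

$$\tilde Y_1=X_1+X_2+Z_1,\qquad \tilde Y_2=X_2+Z_2,\qquad p_1=p,\quad p_2=0,$$

where $p>0$ is small. The power constraint is specified at the end.

Let $(W,U,V,X)$ be jointly Gaussian with $\mathsf EX_i^2=P_i$, and let $Y'=\sqrt2X_2+Z'$ with independent standard Gaussian $Z'$. Then

$$I(U;Y'|W)\le I(U;V|W)+I(X;Y'|W,V)\le I(U;V|W)+2I(X;\tilde Y_2|W,V).$$

In (5), replace the minimum by the average and add the bound on $R_2$ to the bound on $R_1+R_2$. With the last inequality, this bounds $R_1+2R_2$ by the time-sharing average of

$$2I(X;\tilde Y_2)+\frac p2A-\big[I(U;Y'|W)-I(U;\tilde Y_2|W)\big], \tag{12}$$

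where

$$A=I(W;\tilde Y_1)-I(W;\tilde Y_2)+2I(U;\tilde Y_1|W)-2I(U;\tilde Y_2|W).$$

Let $a_0,a_1,a_2$ be the variances of $\tilde Y_1$ with no conditioning, given $W$, and given $(W,U)$. Define $b_0,b_1,b_2$ in the same way for $\tilde Y_2$. Put

$$x^2=\operatorname{Var}(X_1|W)-\operatorname{Var}(X_1|W,U),\qquad y^2=\operatorname{Var}(X_1|W,U),\qquad z^2=b_1-b_2,$$

with $x,y,z\ge0$. Then $x^2+y^2\le P_1$. The triangle inequality in $L^2$ gives $a_1-a_2\le(x+z)^2$ and $\sqrt{b_2-1}\le y+\sqrt{a_2-1}$. Using $a_2\ge1$ and the Cauchy–Schwarz inequality, we obtain

$$\frac{a_1}{a_2}\le1+(x+z)^2\le(1+x^2)(1+z)^2,\qquad \frac{b_2}{a_2}\le2+y^2 .$$

Since $b_2\le b_1$ and $(1+x^2)(2+y^2)\le(3+P_1)^2/4$,

$$A=\frac12\ln\frac{a_0a_1b_2^2}{a_2^2b_0b_1}\le\frac12\ln\frac{a_0}{b_0}+\ln\frac{3+P_1}2+z .$$

The bracket in (12) equals

$$\frac12\ln\Big(1-\frac1{2b_1}\Big)-\frac12\ln\Big(1-\frac1{2b_2}\Big)\ge\frac{z^2}{4b_1b_2}\ge\frac{z^2}{4b_0^2}.$$

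Because $z\le\sqrt{b_0}$ and $\min\{\alpha,\beta\}\le\alpha^{1/3}\beta^{2/3}$ for $\alpha,\beta\ge0$,

$$\frac{pz}2-\frac{z^2}{4b_0^2}\le\min\Big\{\frac{p^2b_0^2}4,\frac{p\sqrt{b_0}}2\Big\}\le p^{4/3}b_0 .$$

Thus (12) is at most

$$\Psi(P_1,P_2)=\Big(1-\frac p4\Big)\ln(1+P_2)+\frac p4\ln\Big(1+\big(\sqrt{P_1}+\sqrt{P_2}\big)^2\Big)+\frac p2\ln\frac{3+P_1}2+p^{4/3}(1+P_2).$$

The function $\Psi$ is concave and increasing. Let $(\theta_1,\theta_2)$ be its gradient at $(100,10^4)$, and impose the constraint

$$\theta_1\mathsf EX_1^2+\theta_2\mathsf EX_2^2\le100\,\theta_1+10^4\,\theta_2 .$$

Both $\theta_i$ are positive, so rescaling the two inputs turns this into a total power constraint for a channel of the form (1). By concavity, $C_{\rm G}(1,2)\le\Psi(100,10^4)$.

Now use a scalar lattice strategy [24]. Let $W$ be constant and $V=X_2\sim\mathcal N(0,10^4)$. Let $U$ be independent of $V$ and uniform on $[-\lambda/2,\lambda/2)$, where $\lambda^2=1200$. Set $X_1=(U-X_2)\bmod\lambda$, reduced to the same interval. Then $\mathsf EX_1^2=100$, and $\tilde Y_1\equiv U+Z_1\pmod\lambda$. Hence $I(U;\tilde Y_1)\ge\frac12\ln(\lambda^2/2\pi e)$, and (5) gives

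$$C(1,2)\ge\ln10001+\frac p2\ln\frac{600}{\pi e}.$$

It follows that

$$\frac{C(1,2)-C_{\rm G}(1,2)}p\ge\frac12\ln\frac{1200}{103\pi e}-\frac14\ln\frac{12101}{10001}-10001\,p^{1/3}>0.1-10001\,p^{1/3}.$$

This is positive for all sufficiently small $p$. ∎

## Appendix C: Proof of the upper bound in Theorem 4

We use the enhancement of [11]. The additional difficulty is that the signal layers form two chains, and a receiver gains layers of one chain as it loses layers of the other.

Discard receivers of weight zero, and relabel the rest so that $w_1\ge\dots\ge w_m>0$. Fix a code, let $K=\bar K+\epsilon I$ as in the proof of Theorem 1, and work with the normalized input.

*Layers.* Fix a positive integer $N$. Let $O_0$ be an observation with Gram matrix $I$. For each *layer* $e=(s,r)$, with type $s\in\{1,2\}$ and level $r\in[1:N]$, let $O_e$ be an observation with Gram matrix $D_s/N$. All noises are independent. Put

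$$\delta(s,r)=\gamma_s\Big(\frac rN\Big)-\gamma_s\Big(\frac{r-1}N\Big),$$

$$q_j(1,r)=\mathsf P\Big\{\tau_j>\frac{r-1}N\Big\},\qquad q_j(2,r)=\mathsf P\Big\{1-\tau_j>\frac{r-1}N\Big\}.$$

By (8), receiver $j$ can be simulated from $O_0$, the first $\lceil N\tau_j\rceil$ layers of type 1 and the first $\lceil N(1-\tau_j)\rceil$ layers of type 2.

*Enhancement.* Define $q_1'=q_1$ and

$$q_{k+1}'(e)=\min\Big\{1,\ \max\Big\{q_{k+1}(e),\ \frac{w_k}{w_{k+1}}q_k'(e)\Big\}\Big\}.$$

These numbers are nondecreasing in $k$ and nonincreasing in the level, and $q_k'\ge q_k$.

Let $\omega_k(e)=w_kq_k'(e)$. By induction, $\omega_k(e)\le\max_jw_jq_j(e)$. The sequence $\omega_k(e)$ can decrease only when $q_k'(e)$ has reached 1, and from then on it is nonincreasing. Therefore

$$\sum_{k<m}\big(\omega_{k+1}(e)-\omega_k(e)\big)^+\le\max_jw_jq_j(e)-w_1q_1(e). \tag{13}$$

Generate the states as quantiles of a uniform variable $\xi$. Enhanced receiver $k$ observes $Y_k'=(\xi,O_0,O_{\mathcal A_k})$, where

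$$\mathcal A_k=\{(1,r):\xi>1-q_k'(1,r)\}\cup\{(2,r):\xi<q_k'(2,r)\}.$$

Almost surely, $\mathcal A_k$ contains the layers needed to simulate receiver $k$. The sets are nested in $k$, so the enhanced channel is physically degraded.

We apply the standard converse for degraded channels [2]. Let $i$ be a uniformly chosen time, let $X=X_i$, and let $U_k=(i,M_1,\dots,M_k,(Y_k')^{i-1})$ for $1\le k<m$, where the $M_j$ are the messages. With $U_0$ constant and $U_m=X$,

$$R_k\le I(U_k;Y_k'|U_{k-1})+\epsilon_n .$$

Here $\xi$ is independent of $(U_1,\dots,U_m)$, and $\epsilon_n$ does not depend on $N$ or $\epsilon$. Put $\psi_k(\mathcal A)=I(X;O_0,O_{\mathcal A}|U_k)$. Then

$$\sum_kw_k(R_k-\epsilon_n)\le w_1\mathsf E\,\psi_0(\mathcal A_1)+\sum_{k<m}\big[w_{k+1}\mathsf E\,\psi_k(\mathcal A_{k+1})-w_k\mathsf E\,\psi_k(\mathcal A_k)\big]. \tag{14}$$

*The first term.* The Gram matrix $Q$ of $(O_0,O_{\mathcal A_1})$ satisfies $Q\succeq\Pi(\tau_1)\succeq\Lambda$. By (G3),

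$$\psi_0(\mathcal A_1)\le\frac12\log\frac{|2Q|}{|\Lambda|}=\frac t2+\Gamma_0+\sum_{e\in\mathcal A_1}\delta(e). \tag{15}$$

*The brackets.* Fix $k$. The function $\psi_k$ is submodular, because the observations are independent given $X$.

Start from the set $\mathcal L$ of all type 2 layers, and let $\xi$ sweep from below 0 to above 1. Type 1 layers enter $\mathcal A_k$ in increasing order of level, and type 2 layers leave it in decreasing order of level. Process simultaneous changes one at a time, respecting these two orders. Let $\mathcal B(e)$ be the set of other layers present when $e$ enters or leaves, and put

$$\beta(e)=\psi_k(\mathcal B(e)\cup\{e\})-\psi_k(\mathcal B(e)).$$

The set $\mathcal B(e)$ contains the set $e^-$ of all lower layers of the same type. Submodularity and (G3) therefore give

$$0\le\beta(e)\le I(X;O_e|O_0,O_{e^-},U_k)\le\delta(e). \tag{16}$$

In the last step, omitting the prior precision $\Lambda$ only enlarges the bound in (G3).

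By the chain rule and (16), $\psi_k(\mathcal L)\ge\sum_{e\in\mathcal L}\beta(e)$. Telescoping along the sweep then gives

$$\psi_k(\mathcal A_k)=\psi_k(\mathcal L)+\sum_{e\in\mathcal A_k\setminus\mathcal L}\beta(e)-\sum_{e\in\mathcal L\setminus\mathcal A_k}\beta(e)\ge\sum_{e\in\mathcal A_k}\beta(e). \tag{17}$$

Next, fix $\xi$ and a layer $e\notin\mathcal A_k$. If $e$ has type 1, it enters later in the sweep, when no additional type 2 layers are present. If $e$ has type 2, it left earlier, when no additional type 1 layers were present. In both cases $\mathcal B(e)\subseteq\mathcal A_k\cup e^-$. Add the layers of $\mathcal A_{k+1}\setminus\mathcal A_k$ in increasing order of level. Submodularity gives

$$\psi_k(\mathcal A_{k+1})-\psi_k(\mathcal A_k)\le\sum_{e\in\mathcal A_{k+1}\setminus\mathcal A_k}\beta(e). \tag{18}$$

The $k$th bracket in (14) equals

$$w_{k+1}\mathsf E\big[\psi_k(\mathcal A_{k+1})-\psi_k(\mathcal A_k)\big]-(w_k-w_{k+1})\,\mathsf E\,\psi_k(\mathcal A_k).$$

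By (16)–(18), it is at most

$$\sum_e\beta(e)\big(\omega_{k+1}(e)-\omega_k(e)\big)\le\sum_e\delta(e)\big(\omega_{k+1}(e)-\omega_k(e)\big)^+ .$$

Combining this with (13)–(15) yields

$$\sum_kw_k(R_k-\epsilon_n)\le w_1\Big(\Gamma_0+\frac t2\Big)+\sum_e\delta(e)\max_jw_jq_j(e).$$

The last sum is a Riemann–Stieltjes sum for the two integrals in $F_K$. It converges to them as $N\to\infty$, since the integrands are monotone and $\gamma_1,\gamma_2$ are continuous. Letting $\epsilon\to0$ and then $n\to\infty$ gives $C(\mathbf w)\le F(\mathbf w)+\frac t2w_{\max}$. ∎
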